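# What the Dual-sparse Regularizer Is Worth: Tight Bounds for Dual Recovery from Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Zhang, Jin and Zhu (2015) add an $\ell_1$ penalty to the dual of a randomly projected classification problem and prove that a classifier with few support vectors can then be recovered. We determine how much this penalty, or any other symmetric convex penalty, gains over no penalty. Let $\kappa=sLR^2/(\lambda n)$, for $n$ examples of norm at most $R$, $s$ support vectors, an $L$-smooth loss and ridge parameter $\lambda$. Every symmetric convex penalty needs $\Omega(\kappa\log n/\epsilon^2)$ dimensions for relative error $\epsilon$. This holds even with one support vector, and even if the penalty is chosen after seeing the data and the projection. For the squared and Huberized hinge losses, the bound is attained with no penalty at all. For a general smooth margin loss, the price of omitting the penalty is the elasticity of the derivative of the loss, and the worst case is $\Theta(\kappa^{3/2}\log n/\epsilon^2)$ dimensions. For non-monotone losses, the penalty can lower the dimension from $\Omega(n)$ to $O(\log n)$.

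## 1. Introduction

Random projection makes a high-dimensional classification problem cheap to solve, but the resulting classifier lives in the reduced space. Dual recovery (Zhang et al., 2014) returns to the original space by combining the original examples with the dual weights of the reduced problem. Its analysis asks for data of low rank or low effective rank. Yang et al. (2015) replace this assumption by sparsity of the dual solution. Their method, dual-sparse regularized randomized reduction (**DSRR**), adds an $\ell_1$ penalty to suppress examples that become support vectors only because of the projection.

Their upper bounds leave two questions open. Could a better penalty improve the guarantee? And does recovery without a penalty actually fail?

**Contributions.** We answer both questions. The table gives, up to constants, the worst-case dimension $m$ of a Gaussian projection needed for relative error $\epsilon$. Here $M=R\|w_*\|$, and the lower bounds in the first three rows assume $n\ge\max(m,s)^2$.

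| Loss | No penalty | Best symmetric convex penalty |
|---|---|---|
| Squared or Huberized hinge | $\kappa\log n/\epsilon^2$ | $\kappa\log n/\epsilon^2$ |
| Worst smooth margin loss, $\kappa\le s$ | $\kappa^{3/2}\log n/\epsilon^2$ | $\kappa\log n/\epsilon^2$ |
| Hinge, zero training loss | $M^2\log n/\epsilon^4$ | $M^2\log n/\epsilon^4$ |
| Non-monotone, $s=1$, constant $\kappa$ | $\Omega(n)$ | $O(\log n/\epsilon^2)$ |

One mechanism explains the table. The $\ell_1$ penalty adds a constant to all margins. The unpenalized problem can imitate this by dilating the classifier, which multiplies all margins. Dilation is expensive only if the loss bends sharply at large negative margins, or increases at positive ones.

**Novelties.** The closest upper bound is Corollary 5 of Pilanci and Wainwright (2015). It controls the objective value of the sketched, unpenalized simplex form of the squared hinge SVM under dual sparsity, and so anticipates our upper bound for that loss. The idea that sign constraints can replace an $\ell_1$ penalty is also known from nonnegative least squares (Slawski and Hein, 2013; Meinshausen, 2013), under conditions on the design. Compared with these works, we treat general margin losses, impose no design condition, and show when the replacement fails and by how much.

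Lacotte and Pilanci (2020) prove lower bounds for oblivious dual recovery that are not in terms of dual sparsity. Barriers for classes of penalties are known in regression (Zhang, Wainwright and Jordan, 2017; Celentano and Montanari, 2022). Our barrier concerns the reduced dual, holds for all symmetric convex penalties on a single event, and is tight including the logarithm.

## 2. Preliminaries

The original problem is to minimize $\frac1n\sum_i\ell(y_ix_i^\top w)+\frac\lambda2\|w\|^2$, where $\ell$ is convex and $L$-smooth and $\|x_i\|\le R$. Put $z_i=\sqrt{L/(\lambda n)}\,y_ix_i$, divide $\ell$ by $L$, and multiply $w$ by $\sqrt{\lambda n/L}$. (For the hinge loss, take $L=1$.) Margins and relative errors are unchanged, and the problem becomes

$$w_*=\arg\min_w\ \sum_i\ell(z_i^\top w)+\tfrac12\|w\|^2,\qquad \|z_i\|\le r:=\sqrt{\kappa/s}.$$

Write $Z=(z_1,\dots,z_n)$, $\psi=-\ell'$ and $\varphi(b)=\ell^*(-b)$. The optimal margins are $\mu_i=z_i^\top w_*$. The dual solution is $\beta_{*i}=\psi(\mu_i)$, with $w_*=Z\beta_*$, and its support is $S$. Let $\mathcal D(s,\kappa)$ be the class of data sets with $\|z_i\|\le r$, $|S|\le s$ and $w_*\ne0$. We have $|\mu_i|\le M=r\|w_*\|$.

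For $A\in\mathbb R^{m\times d}$, the reduced dual objective is

$$\widehat F(\beta)=\sum_i\varphi(\beta_i)+\tfrac12\|AZ\beta\|^2 .$$

*Plain recovery* uses a minimizer $\widehat\beta$ of $\widehat F$. DSRR uses a minimizer $\widetilde\beta_\tau$ of $\widehat F+\tau\|\cdot\|_1$. We write

$$\operatorname{err}(\beta)=\frac{\|Z\beta-w_*\|}{\|w_*\|},\qquad \Delta=Z^\top(A^\top A-I)w_*,\qquad \eta=\sqrt{\frac{\log n}{m}}.$$

A penalty $\mathcal R:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is *symmetric* if it is invariant under permutations of coordinates. Minimizers are understood to have finite objective value.

**Definition.** A *margin loss* is a convex, 1-smooth function that vanishes on $[1,\infty)$ and satisfies $\ell''\ge a$ almost everywhere on $[1-a,1]$, for some $a\in(0,\frac12]$. Its *elasticity* at range $M$ and step $h$ is

$$\Gamma(M,h)=\max_{1\le t\le M}\frac{\psi(-(1+h)t)-\psi(-t)}{h\,\psi(-t)},$$

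with $\Gamma=0$ if $M<1$.

For a margin loss, $\psi$ is nonincreasing and 1-Lipschitz, $0\le\psi(t)\le(1-t)_+$, and $\psi\ge a^2$ on $(-\infty,1-a]$. The function $\varphi$ is 1-strongly convex, its domain lies in $[0,\infty)$, and $\varphi(0)=0$. Two bounds on $\Gamma$ follow.

- Every margin loss has $\Gamma(M,h)\le M/a^2$.
- If $\psi$ is concave on $(-\infty,1]$, then $\psi(-t)/(1+t)$ is nonincreasing, so $\Gamma\le1$. This covers the squared hinge, Huberized hinge and modified Huber losses.

Constants $c,C>0$ and those in $O(\cdot)$ depend only on $a$ and may change between occurrences. *Gaussian* $A$ has independent $N(0,1/m)$ entries. We use three published facts.

**(G1)** (Johnson–Lindenstrauss.) There is an absolute $C_0$ such that, for $m\ge C\log n$ and fixed $x,y$, we have $|\langle Ax,Ay\rangle-\langle x,y\rangle|\le C_0\eta\|x\|\|y\|$ with probability at least $1-n^{-3}$.

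**(G2)** (Raskutti, Wainwright and Yu, 2010, Theorem 1.) With probability at least $1-Ce^{-cm}$, every $v\in\mathbb R^n$ satisfies $\|Zv\|\le4\|AZv\|+36r\eta\|v\|_1$.

**(G3)** (The VC bound, Vershynin, 2018, Section 8.3, with McDiarmid's inequality.) For $N$ i.i.d. points in $\mathbb R^m$, with probability at least $1-e^{-2Nx^2}$, every halfspace has empirical measure within $C\sqrt{m/N}+x$ of its true measure.

## 3. Dual Regularization and its Limits

For the two losses used in the experiments of Yang et al., the penalty only changes a scale.

**Proposition 1.** *Let $0\le\tau<1$, and let $A$ and the data be arbitrary. For the squared hinge loss, $\widetilde\beta_\tau=(1-\tau)\widehat\beta$. For the hinge loss, DSRR has the same dual solutions as plain recovery with $\lambda$ replaced by $(1-\tau)\lambda$.*

*Proof.* In the first case, DSRR minimizes $\frac12\|\beta\|^2+\frac12\|AZ\beta\|^2-(1-\tau)\mathbf 1^\top\beta$ over $\beta\ge0$. At $\beta=(1-\tau)\beta'$ this equals $(1-\tau)^2\widehat F(\beta')$. In the second case, it minimizes $\frac12\|AZ\beta\|^2-(1-\tau)\mathbf 1^\top\beta$ over $[0,1]^n$. Divide by $1-\tau$. ∎

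In particular, for the squared hinge loss no $\tau<1$ removes a single support vector. For general margin losses we have the following deterministic guarantee.

**Theorem 2.** *Let $\ell$ be a margin loss, let $|S|\le s$, and let $A$ be any matrix with $\|\Delta\|_\infty\le h/4$, where $0<h\le1$. Put $H=1+\Gamma(M,h)$. Then $\delta=\widehat\beta-\beta_*$ satisfies*

$$\|\delta\|^2+\|AZ\delta\|^2+h\|\delta_{S^c}\|_1\le4h^2sH. \tag{1}$$

*Consequently $\|\delta\|\le2h\sqrt{sH}$ and $\|\delta\|_1\le6hsH$.*

**Remark 1:** The proof is in Appendix A. With $\tau=h/2$, Theorem 1 of Yang et al. gives the bounds $\frac32h\sqrt s$ and $6hs$ for DSRR. When $\Gamma\le1$, plain recovery therefore has the same guarantee within a factor of two, for every reduction method. The restriction $h\le1$ is mild, since DSRR returns zero once $\tau\ge1$.

**Theorem 3.** *Let the data lie in $\mathcal D(s,\kappa)$ with $\kappa\ge1$, let $A$ be Gaussian with $m\ge C\kappa\log n$, and put $h=4C_0M\eta$. With probability at least $1-C/n$:*

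*(a) for any convex 1-smooth loss, $\operatorname{err}(\widetilde\beta_{h/2})\le C\eta\sqrt\kappa$;*

*(b) for a margin loss, $\operatorname{err}(\widehat\beta)\le C(E+E^2)$, where $E=\eta\sqrt{\kappa(1+\Gamma(M,h))}$.*

**Remark 2:** The proof is in Appendix B. Part (a) serves as a benchmark. It follows from the argument of Yang et al. by keeping one term that they discard and applying (G2). Their own primal bound involves an upper restricted eigenvalue and can be of order $\eta\kappa$.

Our first lower bound shows that no symmetric convex penalty improves on part (a).

**Theorem 4.** *Let $\ell$ be a margin loss, $s\ge1$, $\kappa\ge C$, $m\ge C\log n$ and $n\ge\max(m,s)^2$. There is a data set in $\mathcal D(s,\kappa)$ for which the following holds with probability at least $1-C/n$ over Gaussian $A$. For every symmetric convex $\mathcal R$, every minimizer $\beta$ of $\widehat F+\mathcal R$ satisfies*

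$$\operatorname{err}(\beta)\ge c\min\{1,\eta\sqrt\kappa\}.$$

**Remark 3:** The proof is in Appendix C. The penalty may depend on the data and on $A$. The theorem thus covers the elastic net and sorted $\ell_1$ norms with oracle tuning, and even the constraint that $\beta$ lie in the convex hull of the permutations of $\beta_*$.

Convexity cannot be dropped. With $m=O(s\log n/\epsilon^2)$, a Gaussian $A$ preserves inner products of unit vectors to within $\epsilon\le\frac12$ on the span of any $2s$ examples (see Mai et al., 2023). If $\beta_*+\delta$ minimizes $\widehat F$ over $s$-sparse vectors, then $\frac12\|AZ\delta\|^2\le-\Delta^\top\delta\le\epsilon\|w_*\|\|Z\delta\|$. Its error is at most $4\epsilon$, whatever $\kappa$ is.

Our second lower bound shows that the elasticity in part (b) is necessary, even if $\lambda$ is retuned and the output is rescaled.

**Theorem 5.** *Let $\ell$ be a margin loss, $C\le M\le c\sqrt{\min(s,\kappa)}$, $m\ge\kappa\log n$ and $n\ge\max(m,s)^2$. There is a data set in $\mathcal D(s,\kappa)$ with $r\|w_*\|=M$ for which the following holds with probability at least $1-C/n$ over Gaussian $A$. For all $\xi,\zeta>0$, the minimizer $\beta$ of $\sum_i\varphi(\beta_i)+\frac\xi2\|AZ\beta\|^2$ satisfies*

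$$\operatorname{err}(\beta/\zeta)\ge c\min\Big\{1,\ \eta\sqrt{\kappa\big(1+\Gamma(M/2,\,M\eta/30)\big)}\Big\}.$$

**Remark 4:** The proof is in Appendix D. In this range, and for errors below a constant, Theorems 3(b) and 5 match for each loss, up to constants in the error and in the arguments of $\Gamma$.

Lemma 1 below gives $M\le\sqrt\kappa/2$, so $\Gamma=O(\sqrt\kappa)$. Plain recovery therefore never needs more than $O(\kappa^{3/2}\log n/\epsilon^2)$ dimensions. To see that it can need this many, take $s\ge\kappa$, $M=2T=c\sqrt\kappa$ and

$$\psi(t)=\min\{1,(1-t)_+\}+(-t-T)_+ .$$

This is a Huberized hinge that turns quadratic again below $-T$. It has $a=\frac12$ and $\Gamma(T,h)\ge T$ for every $h$.

The exponent $3/2$ is also approached by one fixed loss. Replace the last term by $\sum_k\min\{T_k,(-t-T_k)_+\}$ with $T_k=2^{k!}$. Then $\Gamma(T_k,h)\ge T_k^{1-1/k}/3$ for $h\le1$.

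We turn to the non-smooth case. Yang et al. prove the rate $m^{-1/2}$ under a restricted eigenvalue condition. Without that condition, no symmetric convex penalty achieves it.

**Theorem 6.** *Let $\ell$ be the hinge loss and let $A$ be Gaussian with $m\ge CM^2\log n$.*

*(a) If all $\mu_i\ge1$, then $\operatorname{err}(\widehat\beta)\le C\sqrt{M\eta}$ with probability at least $1-C/n$.*

*(b) Let $M\ge C$ and $n\ge m^2$. There is a data set with all $\mu_i\ge1$, $r\|w_*\|=M$ and a unique, 1-sparse dual solution on which, with probability at least $1-C/n$, every minimizer of $\widehat F+\mathcal R$ has error at least $c\sqrt{M\eta}$, for every symmetric convex $\mathcal R$.*

Finally, the penalty is essential when the loss is not monotone. Here constants may also depend on $b$.

**Theorem 7.** *Let $\ell$ be convex and 1-smooth with set of minimizers $[1,b]$, where $1\le b<\infty$, and let $\ell''\ge a$ almost everywhere on $[1-a,1]\cup[b,b+a]$ for some $a\in(0,\frac12]$. There is a data set in $\mathcal D(1,C)$ such that, for Gaussian $A$ with $m\le cn$,*

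$$\operatorname{err}(\widehat\beta)\ge c\sqrt{n/m}$$

*with probability at least $0.98$.*

**Remark 5:** Theorems 6 and 7 are proved in Appendices E and F. The squared loss satisfies the assumptions of Theorem 7. On the same data, DSRR has error $O(\sqrt{\log n/m})$ by Theorem 3(a).

**Remark 6:** The lower bounds extend to every oblivious $A$ with $AA^\top=(d/m)I$, for $d$ large. This includes Hadamard sampling without replacement and hashing into equal buckets. Embed the data in $\mathbb R^d$ by a uniformly random isometry $U$. As $d\to\infty$, $AU$ tends to a Gaussian projection in total variation (Diaconis, Eaton and Lauritzen, 1992). Averaging then yields one fixed $U$, with an arbitrarily small loss in probability.

## 4. Analysis

The upper bounds rest on a duality gap evaluated at a dilated classifier. The lower bounds rest on examples that lie exactly on the margin and carry no weight.

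### 4.1 Bounding the duality gap

**Lemma 1.** *For a margin loss with $|S|\le s$,*

$$\|w_*\|^2+\sum_{\mu_i<0}|\mu_i|\psi(\mu_i)\le s/4 .$$

*Proof.* We have $\|w_*\|^2=w_*^\top Z\beta_*=\sum_{i\in S}\mu_i\psi(\mu_i)$. Each positive term is at most $\mu_i(1-\mu_i)\le\frac14$. ∎

Let $G(t,b)=\ell(t)+\varphi(b)+bt$, which is nonnegative by the Fenchel–Young inequality.

**Lemma 2.** *Let $\ell$ be a margin loss or the hinge loss, and let $\|\Delta\|_\infty\le h/4$ with $0<h\le1$. Put $t_i=(1+h)(\mu_i+\Delta_i)$ and $J=\{i:\mu_i\ge1\}$. Then*

$$\widehat F(\beta_*)-\widehat F(\widehat\beta)+\frac h2\|\widehat\beta_J\|_1\le\frac{h^2}2\|Aw_*\|^2+\sum_{i\in S}G(t_i,\beta_{*i}).$$

*Proof.* The vector $u=(1+h)Aw_*$ has reduced margins $\langle Az_i,u\rangle=t_i$. Expanding the square shows that

$$Q(\beta)=\tfrac12\|u-AZ\beta\|^2+\sum_iG(t_i,\beta_i)$$

differs from $\widehat F(\beta)$ by a constant.

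For $i\in J$ we have $t_i\ge(1+h)(1-h/4)\ge1+h/2$. Hence $G(t_i,0)=0$, and $G(t_i,b)=G(1,b)+b(t_i-1)\ge bh/2$ for $b\ge0$. Since $S^c\subseteq J$, the right side of the claim equals $Q(\beta_*)$. Also $Q(\widehat\beta)\ge\frac h2\|\widehat\beta_J\|_1$. ∎

### 4.2 Bounding the margins of decoys

Let $e_0,e_1,e_2,g_1,g_2,\dots$ be orthonormal. A *core* is a set of at most $s$ examples of norm at most $r$ in $\operatorname{span}(e_0,e_1)$ whose optimum satisfies

$$W:=\langle w_*,e_0\rangle\ge\|w_*\|/2,\qquad rW\ge2 .$$

Put $\sigma=rW\eta$. Given $E\in[\sigma,1]$, we complete the core to $n$ examples with the *decoys*

$$z_j=\frac{e_0+\theta e_2}{W}+\frac r2\,g_j,\qquad\theta=\frac\sigma E .$$

Each decoy has norm at most $r$ and margin exactly 1. Adding them leaves $w_*$ unchanged, and their optimal weights are zero. The direction $e_2$ converts any weight placed on them into recovery error.

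**Lemma 3.** *Let $m\ge C\log n$ and $n\ge\max(m,s)^2$. Let $\gamma>0$ be below a small absolute constant, and suppose $\eta\le\gamma E$. With probability at least $1-C/n$, the following holds for all $\beta\ge0$ and $\zeta>0$ with $\operatorname{err}(\beta/\zeta)\le\gamma E$. Put $w=Z\beta$ and $p_k=\langle Ae_k,Aw\rangle/W$, and let $B$ be the total weight of the decoys. Then:*

*(i) $B\le2\gamma\zeta W^2E^2/\sigma$;*

*(ii) $p_k=\zeta\big(\langle w_*,e_k\rangle/W+O(\gamma E)\big)$ for $k=0,1,2$;*

*(iii) some decoy $j$ has $\beta_j\le B/n^{5/6}$ and $\langle Az_j,Aw\rangle\le(1-\sigma/10)\,p_0$.*

*Proof.* We use two events. By (G1) and a union bound, $A$ preserves all inner products between basis vectors to within $C_0\eta$. In particular $\|Ae_0\|\le2$.

Next, the vectors $\sqrt m\,Ag_j$ are independent standard Gaussians, and there are at least $n/2$ of them. A halfspace at distance $\frac12\sqrt{\log n}$ from the origin has Gaussian measure at least $cn^{-1/8}/\sqrt{\log n}$. The deviation in (G3) with $x=n^{-1/4}$ is $O(n^{-1/4})$. Thus, simultaneously for all $u\in\mathbb R^m$,

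$$\#\{j:\langle Ag_j,u\rangle\le-\eta\|u\|/2\}\ge n^{5/6}. \tag{2}$$

(i) We have $\theta B/W=\langle w,e_2\rangle\le2\gamma\zeta EW$.

(ii) The $\ell_1$ norm of $w$ in our basis is at most $C\zeta W+rB/2$. By (i), $\eta rB/2\le\gamma\zeta WE^2$. Hence

$$|\langle Ae_k,Aw\rangle-\langle e_k,w\rangle|\le C_0\eta\,(C\zeta W+rB/2)=O(\gamma\zeta EW).$$

Also $|\langle e_k,w-\zeta w_*\rangle|\le2\gamma\zeta EW$.

(iii) By (ii), $p_0\ge\zeta/2$ and $\theta|p_2|\le C\gamma\sigma p_0$. Moreover $\|Aw\|\ge Wp_0/2$. Each decoy counted in (2) for $u=Aw$ therefore has

$$\langle Az_j,Aw\rangle=p_0+\theta p_2+\tfrac r2\langle Ag_j,Aw\rangle\le p_0(1+C\gamma\sigma-\sigma/8)\le p_0(1-\sigma/10).$$

Choose the one of least weight. ∎

## 5. Implications for the Numerical Experiments

We report no new experiments, but Proposition 1 bears on those of Yang et al. For the squared hinge loss, the primal error in each trial is exactly $\|(1-\tau)Z\widehat\beta-w_*\|$, provided the reduced problem is solved exactly. The improvement they observe for $\tau>0$ is thus the effect of scalar shrinkage. Their reduced and recovered classifiers at $\tau=0.9$ predict the same labels as those at $\tau=0$. Shrinkage may still give a better warm start for distributed training.

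## 6. Conclusions

For smooth margin losses, the $\ell_1$ penalty is worst-case optimal among symmetric convex penalties. For the standard SVM losses, so is the zero penalty. Over all smooth margin losses, the penalty saves at most a factor of order $\sqrt\kappa$ in dimension, and this factor is attained. An exponential saving occurs for non-monotone losses. We have not determined the rates when $n$ is close to $m$, or sharp primal upper bounds for fast non-Gaussian reductions.

## A. Proof of Theorem 2

We bound the right side of Lemma 2. Examples with $\mu_i\ge-1$ have weight at most 2. By Lemma 1, the others have total weight at most $s/4$. Hence $\|\beta_*\|_1\le9s/4$, and

$$\|Aw_*\|^2=\|w_*\|^2+\beta_*^\top\Delta\le s/4+9s/16\le s .$$

Fix $i\in S$ and let

$$g_i(t)=G(t,\beta_{*i})=\int_{\mu_i}^t\big(\psi(\mu_i)-\psi(x)\big)\,dx .$$

This function is nonnegative and 1-smooth. So $(g_i')^2\le2g_i$, and $g_i(t+e)\le2g_i(t)+e^2$. As $|(1+h)\Delta_i|\le h/2$,

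$$g_i(t_i)\le2g_i((1+h)\mu_i)+h^2/4 .$$

If $|\mu_i|\le1$, then $g_i((1+h)\mu_i)\le h^2/2$. Otherwise $\mu_i=-t$ with $1<t\le M$, and

$$g_i((1+h)\mu_i)\le ht\big(\psi(-(1+h)t)-\psi(-t)\big)\le h^2\,\Gamma(M,h)\,t\psi(-t).$$

By Lemma 1, the quantities $t\psi(-t)$ sum to at most $s/4$. The right side of Lemma 2 is thus at most

$$h^2s\big(\tfrac12+1+\tfrac12\Gamma(M,h)+\tfrac14\big)\le2h^2sH .$$

Strong convexity of $\varphi$ and optimality of $\widehat\beta$ give $\widehat F(\beta_*)-\widehat F(\widehat\beta)\ge\frac12\|\delta\|^2+\frac12\|AZ\delta\|^2$. Since $J=S^c$, this proves (1). The $\ell_1$ bound follows from $\|\delta_S\|_1\le\sqrt s\|\delta\|$. ∎

## B. Proof of Theorem 3

With probability at least $1-C/n$, (G2) holds and (G1) gives $\|\Delta\|_\infty\le h/4$. For a margin loss, Lemma 1 gives $h\le2C_0\eta\sqrt\kappa\le1$, so (1) applies to plain recovery.

For DSRR, let $\delta=\widetilde\beta_{h/2}-\beta_*$. Subtract the two optimality conditions and use strong monotonicity of $\partial\varphi$. For some subgradient $v$ of $\|\cdot\|_1$ at $\widetilde\beta_{h/2}$,

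$$\|\delta\|^2+\|AZ\delta\|^2\le-\Delta^\top\delta-\tfrac h2v^\top\delta\le\tfrac{3h}4\|\delta_S\|_1-\tfrac h4\|\delta_{S^c}\|_1 .$$

It follows that $\|\delta\|\le\frac34h\sqrt s$ and $\frac{3h}4\|\delta_S\|_1\le\frac9{16}h^2s$. So (1) holds with $H=1$.

In either case, (1) and (G2) give

$$\|Z\delta\|\le8h\sqrt{sH}+216\,r\eta hsH .$$

Substituting $h=4C_0r\eta\|w_*\|$ and $\kappa=sr^2$ bounds the error by $C(\eta\sqrt{\kappa H}+\eta^2\kappa H)$. ∎

## C. Proof of Theorem 4

If $\eta^2\kappa>1$, replace $\kappa$ by $\eta^{-2}$, which only shrinks the class. Put $\nu=1-a$ and $W^2=s\nu\psi(\nu)$, so that $a^2s/2\le W^2\le s/4$. The core consists of $s$ copies of $\nu e_0/W$, and its optimum is $w_*=We_0$. Thus $c\eta\sqrt\kappa\le\sigma\le\frac12$.

Add decoys with $E=\sigma$. Fix a small $\gamma=\gamma(a)$. For $\kappa$ large we have $rW\ge1/\gamma$, so Lemma 3 applies. We work on its event.

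Suppose a minimizer $\beta$ of $\widehat F+\mathcal R$ has error at most $\gamma\sigma$. It is nonnegative because $\widehat F(\beta)$ is finite. Lemma 3 with $\zeta=1$ gives $B\le2\gamma W^2\sigma$ and $p_0=1+O(\gamma\sigma)$. We have

$$\nu\sum_{\text{core}}\beta_i=W\langle w,e_0\rangle-B\ge W^2(1-3\gamma\sigma).$$

Since $\psi(\nu)\le a$, some core example $i$ therefore satisfies

$$\beta_i\ge\psi(\nu)(1-3\gamma\sigma)>\psi(\nu+4\gamma\sigma).$$

The decoy $j$ from Lemma 3(iii) satisfies

$$\beta_j\le\gamma\sigma/2<\psi(1-\gamma\sigma/a).$$

For small $\gamma$, we have $\beta_i>\beta_j$.

Move a small weight $x>0$ from $i$ to $j$. The new vector is a convex combination of $\beta$ and the vector with coordinates $i,j$ exchanged. So $\mathcal R$ does not increase.

Since $-t\in\partial\varphi(\psi(t))$ for all $t$, the slope of $\varphi$ is at least $-(\nu+4\gamma\sigma)$ just below $\beta_i$. It is at most $-(1-\gamma\sigma/a)$ just above $\beta_j$. Up to a term of order $x^2$, the change in $\widehat F$ is thus at most $x$ times

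$$(\nu+4\gamma\sigma)-(1-\gamma\sigma/a)+(1-\sigma/10)p_0-\nu p_0=a(p_0-1)-\sigma p_0/10+O(\gamma\sigma).$$

This is negative for small $\gamma$, which contradicts minimality. ∎

## D. Proof of Theorem 5

**The core.** Put $W=M/(\sqrt2\,r)$, so that $\sigma=M\eta/\sqrt2$. Put $h=M\eta/30\le\sigma/20$ and $H=1+\Gamma(M/2,h)$. Let $t\in[1,M/2]$ attain the maximum defining $\Gamma(M/2,h)$.

Let $c_1=a^2/16$. Both $W^2/s=M^2/(2\kappa)$ and $t\psi(-t)/s\le M^2/(2s)$ can be made as small as we wish through the constant in the hypothesis on $M$. In particular they are at most $c_1$. Set

$$s_1=\lfloor s/3\rfloor\ge s/4,\qquad s_2=\Big\lfloor\frac{c_1s}{t\psi(-t)}\Big\rfloor\le\frac s{16},\qquad V=s_2\,t\psi(-t)\in[c_1s/2,\ c_1s].$$

The function $x\psi(x)$ vanishes at 0 and 1, and is at least $a^2/2$ at $\frac12$ and at $1-a$. By continuity, there are $\nu_0\in[1-a,1)$ and $\nu_1\in(0,\frac12]$ with

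$$s_1\nu_0\psi(\nu_0)=W^2+V,\qquad s_1\nu_1\psi(\nu_1)=W^2 .$$

Note that $1-\nu_0\ge\psi(\nu_0)\ge c_1$. The core has three groups:

- $s_1$ copies of $\nu_0e_0/W$;
- $s_2$ copies of $-te_0/W$, which resist dilation;
- $s_1$ copies of $\nu_1e_1/W$, which fix the scale.

These are at most $s$ examples, each of norm at most $r$. The vector $w_*=W(e_0+e_1)$ satisfies $w_*=\sum_i\psi(z_i^\top w_*)z_i$, so it is optimal, and $r\|w_*\|=M$.

Add decoys with $E=\min\{1,\eta\sqrt{\kappa H}\}$, and fix a small $\gamma=\gamma(a)$. For $M$ large, $E\ge\eta\sqrt\kappa\ge\max(\sigma,\eta/\gamma)$, so Lemma 3 applies. We record that

$$W^2E\le W^2E^2/\sigma\le sH\sigma,\qquad sH\le Cs^{3/2}\le Cn^{3/4}. \tag{3}$$

Suppose that $\operatorname{err}(\beta/\zeta)\le\gamma E$. Write $w_k=\langle Z\beta,e_k\rangle$ and $q_k=\xi p_k$. Optimality gives $\beta_i=\psi(\xi\langle Az_i,AZ\beta\rangle)$ for all $i$. Hence

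$$Ww_1=W^2\,\frac{\psi(\nu_1q_1)}{\psi(\nu_1)},\qquad Ww_0=W^2-D+B, \tag{4}$$

where

$$D=s_1\nu_0\big[\psi(\nu_0)-\psi(\nu_0q_0)\big]+s_2t\big[\psi(-tq_0)-\psi(-t)\big].$$

**The scale is bounded.** Lemma 3(ii) gives $q_1>0$, so (4) gives $w_1\le W/a^2$. Also $w_1\ge\zeta W/2$. Thus $\zeta\le2/a^2$. Lemma 3(i), the error assumption and (3) now yield

$$B=O(\gamma sH\sigma),\qquad W|w_1-w_0|\le4\gamma\zeta W^2E=O(\gamma sH\sigma). \tag{5}$$

**The decoys force a dilation.** By (3) and (5), the decoy in Lemma 3(iii) has weight $O(\gamma\sigma)$. That weight is at least $\psi((1-\sigma/10)q_0)$. Since $\psi(1-x)\ge a\min(x,a)$ for $x\ge0$, we get $(1-\sigma/10)q_0\ge1-O(\gamma\sigma)$. Therefore

$$q_0\ge1+\sigma/20\ge1+h .$$

The first term of $D$ is at least $s_1\nu_0a\min\{\nu_0(q_0-1),1-\nu_0\}$. The second is at least $Vh(H-1)$. Consequently

$$D\ge cs\min\{q_0-1,1\}\qquad\text{and}\qquad D\ge c\,sH\sigma. \tag{6}$$

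**The dilation turns the recovered vector.** By Lemma 3(ii), $q_1\le q_0(1+O(\gamma E))$, so $q_1-1\le2(q_0-1)+O(\gamma E)$. Since $\psi$ is nonnegative and Lipschitz, (4) gives

$$W^2-Ww_1\le CW^2\min\{q_0-1,1\}+O(\gamma W^2E)\le D/2+O(\gamma sH\sigma).$$

The last step uses (3), the first bound in (6), and the smallness of $W^2/s$. By (4) and the bound on $B$,

$$W(w_1-w_0)=D-B-(W^2-Ww_1)\ge D/2-O(\gamma sH\sigma).$$

For small $\gamma$, the second bound in (6) now contradicts (5). ∎

## E. Proof of Theorem 6

(a) Put $h=4C_0M\eta\le1$ and work on the event used in Appendix B. Here $J=[n]$, and $\mu_i=1$ on $S$. So $\|\beta_*\|_1=\|w_*\|^2$ and $\|Aw_*\|^2\le\frac54\|w_*\|^2$. For $i\in S$,

$$G(t_i,\beta_{*i})=\beta_{*i}(t_i-1)\le\tfrac32h\beta_{*i}.$$

With $\delta=\widehat\beta-\beta_*$, optimality gives $\widehat F(\beta_*)-\widehat F(\widehat\beta)\ge\frac12\|AZ\delta\|^2$. Lemma 2 then yields

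$$\|AZ\delta\|^2+h\|\widehat\beta\|_1\le5h\|w_*\|^2 .$$

Thus $\|\delta\|_1\le6\|w_*\|^2$. By (G2), the error is at most $4\sqrt{5h}+216M\eta\le C\sqrt{M\eta}$.

(b) Put $W^2=\frac12$ and $r=M/W$. The core is the single example $e_0/W$, with optimum $We_0$ and weight $\frac12$. Add decoys with $E=\sqrt\sigma$, where $\sigma=M\eta$. The examples are linearly independent, so the dual solution is unique.

Suppose a minimizer $\beta$ has error at most $\gamma E$. Lemma 3(i) gives $B\le\gamma$. The core weight is $W\langle w,e_0\rangle-B\ge\frac14$, so it exceeds every decoy weight. Move a small weight from the core example to the decoy in Lemma 3(iii). As in Appendix C, $\mathcal R$ does not increase. The sum $\sum_i\varphi(\beta_i)=-\sum_i\beta_i$ is unchanged. The quadratic term has derivative at most $-\sigma p_0/10<0$, a contradiction. ∎

## F. Proof of Theorem 7

Put $\nu=1-a$ and $W^2=\nu\psi(\nu)\in[a^2/2,\frac14]$. Take one example $\nu e_0/W$, and split the others into two groups of nearly equal size. The first group consists of examples $e_0/W+g_j$ and the second of examples $be_0/W+g_j$, with distinct $g_j$. The optimum is $We_0$, and only the first example has nonzero weight. All squared norms are at most $1+2b^2/a^2$.

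A standard Gaussian exceeds 1 with probability more than $0.15$. By (G3) and Markov's inequality, with probability at least $0.98$ we have $\|Ae_0\|\le10$ and, for every $u$:

- at least a tenth of the first group has $\langle Ag_j,u\rangle\le-\|u\|/\sqrt m$;
- at least a tenth of the second group has $\langle Ag_j,u\rangle\ge\|u\|/\sqrt m$.

Take $u=AZ\widehat\beta$ and $p=\langle Ae_0,u\rangle/W$, and put $x=W/(20\sqrt m)$. If $p>\frac12$, then $\|u\|/\sqrt m\ge x$. There are three cases.

- If $p\le\frac12$, a tenth of the first group has reduced margin at most $\frac12\le1-x$.
- If $\frac12<p\le1$, a tenth of the first group has reduced margin at most $1-x$.
- If $p>1$, a tenth of the second group has reduced margin at least $b+x$.

Since $\widehat\beta_j=\psi(\langle Az_j,u\rangle)$, in each case at least $cn$ examples have $|\widehat\beta_j|\ge a\min(a,x)\ge c/\sqrt m$. These weights are coordinates of $Z\widehat\beta-w_*$ along the orthonormal vectors $g_j$. Hence $\|Z\widehat\beta-w_*\|^2\ge cn/m$, while $\|w_*\|\le\frac12$. ∎
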